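# Weighted Besov balls in Gaussian white noise models: minimax rates in all zones under a Muckenhoupt condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f$ is observed through $dY_t=f(t)v(t)^{-1}dt+n^{-1/2}dW_t$, with $v$ known, and is estimated under $\mathbb L^p$ risk. Chesneau found the minimax rate over the weighted Besov balls $B^G_{s,\pi,r}$ attached to $v$ when $\pi\ge p$, $s$ is large enough and the weight is in $\mathcal A_p$. We determine the minimax risk up to constant factors for all $1\le\pi,r\le\infty$, all $1\le p<\infty$ and every $\mathcal A_\infty$ weight. For balls defined by warped wavelet coefficients, $s>0$ may be arbitrarily small. For balls defined by moduli of smoothness, the zone $\pi(2s+1)\le p$ requires a lower bound on $s$, weaker than Chesneau's. In that zone the risk is an explicit function of the ordered lengths of the warped dyadic cells, and both its exponent and its logarithmic factor can depend on $v$. When moreover the weight is in $\mathcal A_q$ for some $q<s\pi$, we find the maximal risk of hard thresholding in that zone and characterize the functions $v$ for which it is minimax.

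**Keywords:** minimax, Muckenhoupt weights, warped wavelets, sparse zone, thresholding, adaptation.

**AMS Subject Classification:** Primary 62G05; secondary 62G20, 62C20, 42C40.

## 1 Introduction

Suppose that we observe
$$dY_t=\frac{f(t)}{v(t)}\,dt+\frac1{\sqrt n}\,dW_t,\qquad t\in[0,1],\tag{1}$$
where $W$ is a Brownian motion and $f$ is bounded and unknown. The function $v:[0,1]\to(0,\infty)$ is known and satisfies $\int_0^1v^{-2}=1$. Put
$$G(t)=\int_0^tv^{-2},\qquad w=v^2\circ G^{-1},\qquad R_n=\inf_{\hat f}\sup_{f\in\mathcal B}\mathbb E_f\|\hat f-f\|_p^p ,$$
where $\mathcal B$ is a Besov ball with parameters $(s,\pi,r)$.

For constant $v$, the behaviour of $R_n$ is governed by the sign of
$$\epsilon=s\pi-\frac{p-\pi}2 .$$
In the dense zone $\epsilon>0$, the rate is $n^{-sp/(2s+1)}$. In the sparse zone $\epsilon<0$, with $s>1/\pi$, it is $(\ln n/n)^{p(s-1/\pi+1/p)/(2s-2/\pi+1)}$. A further logarithm can appear in the critical zone $\epsilon=0$. See Donoho, Johnstone, Kerkyacharian and Picard (1995, 1997), Delyon and Juditsky (1996), and Lepski, Mammen and Spokoiny (1997).

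For inhomogeneous data and ordinary smoothness classes, a local lack of information can slow these rates; see Gaïffas (2009) and Antoniadis, Pensky and Sapatinas (2014). Kerkyacharian and Picard (2004) worked instead with wavelets warped by $G$ and the corresponding weighted Besov balls.

The closest result to ours is Theorem 4.1 of Chesneau (2005). It gives $R_n\asymp n^{-sp/(2s+1)}$ over these balls when
$$\pi\ge p>1,\qquad w\in\mathcal A_p,\qquad s>q(w).$$
Here $q(w)=\inf\{q>1:w\in\mathcal A_q\}$, except that $q(w)=0$ for constant $w$. His Theorem 5.1 shows that hard thresholding comes within a logarithmic factor of this rate. Kulik and Raimondo (2009) use warped wavelets in the sparse zone too, but under an unweighted Besov condition, and their exponents do not depend on the design. We know of no published determination of the risk over weighted balls in the sparse or critical zone.

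Our study has two parts.

The first extends Chesneau's Theorem 4.1 to all $\pi\ge1$ and all $w\in\mathcal A_\infty$. The dense zone is easy, and the substance lies in the other two. Let
$$\ell_{j,1}\le\dots\le\ell_{j,2^j}$$
be the ordered lengths of the cells $G^{-1}([i2^{-j},(i+1)2^{-j}))$. For $\epsilon<0$ and $r\le\pi$, under the assumptions of Theorem 3.1 below, the answer is
$$R_n\asymp\sup_{j,k}\ 2^{-js\pi}\min\Big\{2^{-js}\ell_{j,k}^{-1/\pi},\ \sqrt{2^j\ln(ek)/n}\Big\}^{p-\pi}.$$
Thus the weighted balls no longer make the rate independent of $v$. Its exponent involves the Hölder regularity of $G$. The usual factor $\ln n$ may disappear, or be replaced by $(\ln n)^b$ or $\ln\ln n$. The index $r$ may affect the rate strictly inside the sparse zone.

The second part concerns Chesneau's hard thresholding estimator when $\epsilon\le0$ and $w\in\mathcal A_q$ for some $q<s\pi$. It is minimax in the critical zone. In the sparse zone it is minimax exactly when, at each level, exponentially many cells are comparable to the shortest one. Otherwise its loss is an unavoidable cost of adaptation.

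Section 2 sets up the tools and the balls. Section 3 contains the minimax theorem and examples, and Section 4 treats hard thresholding. The technical lemmas are proved in Section 5.

## 2 Muckenhoupt weights, warped wavelets and function spaces

Positive constants $c,C$ may depend on $w$, the wavelet basis and $(N,s,\pi,r,p,L)$. They never depend on $n$ or on the level $j$. Statements involving $n$ are meant for all large $n$.

### 2.1 Muckenhoupt weights

Let $\mu(E)=\int_Ew=|G^{-1}(E)|$, and write $\|\cdot\|_{p,\mu}$ for the norm of $\mathbb L^p(\mu)$. We identify $f$ with $g=f\circ G^{-1}$, so that $\|f\|_p=\|g\|_{p,\mu}$.

**Definition 2.1.** For $1<q<\infty$, we write $w\in\mathcal A_q$ if
$$\sup_J\Big(\frac1{|J|}\int_Jw\Big)\Big(\frac1{|J|}\int_Jw^{-1/(q-1)}\Big)^{q-1}<\infty,$$
where $J$ runs over the subintervals of $[0,1]$. We set $\mathcal A_\infty=\bigcup_q\mathcal A_q$.

We assume $w\in\mathcal A_\infty$ throughout, and use two standard facts (Stein, 1993, Chapter V). First, if $w\in\mathcal A_q$, there is $\beta\in(0,1]$ such that, for every interval $J$ and measurable $E\subset J$,
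$$c\Big(\frac{|E|}{|J|}\Big)^q\le\frac{\mu(E)}{\mu(J)}\le C\Big(\frac{|E|}{|J|}\Big)^\beta.\tag{2}$$
Second, a weight satisfying $\sup_Jw\le C\mu(J)/|J|$ for all $J$ belongs to $\mathcal A_\infty$.

Let $\varrho(w)$ be the infimum of the numbers $\varrho\ge0$ for which
$$\mu(J')\le C\big(1+\operatorname{dist}(J,J')/|J|\big)^{\varrho}\mu(J)\quad\text{whenever }|J'|=|J|.$$
By (2), $\varrho(w)\le q(w)$.

### 2.2 Warped wavelet bases

Fix an integer $N\ge1$. Take a wavelet basis of $[0,1]$ from Cohen, Daubechies and Vial (1993), of class $C^N$, with at least $N$ vanishing moments and coarsest level $\tau\ge1$.

The wavelets of level $j\ge\tau$ are indexed by the set $\mathcal D_j$ of dyadic intervals of length $2^{-j}$. We normalize them by $\|\psi_I\|_2^2=|I|$ and put $w_I=\mu(I)$. The numbers $\ell_{j,k}$ are the ordered values of $w_I$, $I\in\mathcal D_j$.

Each $\psi_I$ is supported in an interval $I^*\supset I$ of length at most $C|I|$. It satisfies $|\psi_I|\le C$ and $|\psi_I^{(N)}|\le C2^{jN}$, and $|\psi_I|\ge c$ on an interval of length $c|I|$. Hence (2) gives
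$$\|\psi_I\|_{p,\mu}^p\asymp\mu(I^*)\asymp w_I.\tag{3}$$

The coefficient of $\psi_I$ in $g$ is $\theta_I=2^j\int g\psi_I$. Model (1) is equivalent to observing the $2^\tau$ empirical scaling coefficients together with
$$y_I=2^j\int_0^1\frac{\psi_I(G(t))}{v(t)}\,dY_t=\theta_I+\sigma_j\zeta_I,\qquad\sigma_j=\sqrt{2^j/n},$$
where the $\zeta_I$ are independent standard normal variables.

### 2.3 Function spaces

Let $0<s<N$. Put $\Delta_h^Ng(x)=\sum_{m=0}^N(-1)^m\binom Nmg(x+mh)$, read as $0$ when $x+Nh\notin[0,1]$, and
$$\rho(t)=\sup_{|h|\le t}\|\Delta_h^Ng\|_{\pi,\mu},\qquad b_j=\Big(\sum_{I\in\mathcal D_j}w_I|\theta_I|^\pi\Big)^{1/\pi},$$
with the usual modification for $\pi=\infty$. The two forms of the weighted Besov ball are
$$B^G_{s,\pi,r}(L)=\{f\text{ bounded}:\ \|t^{-s}\rho(t)\|_{\mathbb L^r((0,1),dt/t)}\le L\},$$
$$b^G_{s,\pi,r}(L)=\{f\text{ bounded}:\ \|(2^{js}b_j)_{j\ge\tau}\|_r\le L\}.$$
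The first is the ball of Chesneau (2005). Under $\mathcal A_\pi$, the comparison between the two forms is due to Kerkyacharian and Picard (2004). Since $\mathcal A_p$ does not imply $\mathcal A_\pi$ when $\pi<p$, we need the following version.

**Lemma 2.1.** *Let $1\le\pi,r\le\infty$.*

(a) *$B^G_{s,\pi,r}(L)\subset b^G_{s,\pi,r}(CL)$.*

(b) *If $s\pi>\varrho(w)$, every finite sum $\sum\theta_I\psi_I$ in $b^G_{s,\pi,r}(cL)$ lies in $B^G_{s,\pi,r}(L)$.*

(c) *Every sum $\sum_{I\in\mathcal D_j}\theta_I\psi_I$ with $|\theta_I|\le cL2^{-js}$ lies in both balls of radius $L$.*

## 3 Minimax study over weighted Besov balls in the three zones

For $\pi<p$, set
$$\nu=\frac{p-\pi}2,\qquad u_{j,k}=2^{-js}\ell_{j,k}^{\,1/p-1/\pi},\qquad U_j=u_{j,1},\qquad V_j=2^{-j\epsilon}n^{-\nu}.$$
For $a\ge0$ define
$$\phi_j(a)=\max_{1\le k\le2^j}\min\big\{(au_{j,k})^p,\ a^\pi V_j\ln^\nu(ek)\big\},\qquad S_n=\sup_{\|(a_j)\|_r\le1}\ \sum_{j\ge\tau}\phi_j(a_j).\tag{4}$$
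The critical zone needs a second quantity:
$$S_n'=\sup\ \min\Big\{m^{1-p/r}u^p,\ m^{1-\pi/r}\Big(\frac{\ln(ek/m)}n\Big)^\nu\Big\}.\tag{5}$$
The supremum in (5) is over $u>0$ and integers $1\le m\le k$ such that at least $k$ levels satisfy $U_j\ge u$. The term $S_n$ accounts for not knowing where the signal lies within a level. The term $S_n'$ accounts for not knowing which levels carry it.

**Theorem 3.1.** *Let $w\in\mathcal A_\infty$, $1\le p<\infty$, $1\le\pi,r\le\infty$, $0<s<N$ and $L>0$. Let $\mathcal B$ be $b^G_{s,\pi,r}(L)$ or $B^G_{s,\pi,r}(L)$. In the second case, if $\epsilon\le0$, assume also that $s\pi>\varrho(w)$. Then*
$$R_n\asymp\begin{cases}n^{-sp/(2s+1)}&\text{if }\epsilon>0,\\ S_n+S_n'&\text{if }\epsilon=0,\\ S_n&\text{if }\epsilon<0.\end{cases}$$
*In particular, one side is infinite if and only if the other is.*

**Remark 3.1.** Chesneau's condition $s>q(w)$ implies $s\pi>\varrho(w)$. If $\epsilon\le0$ and $s\pi\le\varrho(w)$, we obtain only the upper bound for $B^G_{s,\pi,r}(L)$.

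**Remark 3.2.** For $a\le1$ we have $\phi_j(a)\le a^\pi\phi_j(1)$. So if $r\le\pi$, then $S_n=\sup_j\phi_j(1)$. In that range $m=1$ is also optimal in (5), and neither quantity depends on $r$.

### 3.1 Proof of Theorem 3.1: upper bound and lower bound

For $I\in\mathcal D_j$ put $u_I=2^{-js}w_I^{1/p-1/\pi}$ and $t_I=w_I^{1/p}\sigma_j$. The weight cancels in the identity
$$t_I^{\,p-\pi}u_I^{\,\pi}=V_j.\tag{6}$$

#### 3.1.1 Upper bound

By Lemma 2.1(a), it suffices to treat $b^G_{s,\pi,r}(L)$. Given numbers $\lambda_I\in[0,\infty]$, let $\hat f_\lambda$ keep the empirical scaling coefficients and estimate $\theta_I$ by
$$\hat\theta_I=y_I\mathbf 1\{|y_I|\ge2\lambda_I\sigma_j\}.$$
The series is summed level by level, and is set to $0$ where it diverges.

The next lemma lets us add the errors of different levels without a logarithmic loss. Its pointwise step is the device of Hedberg (1972); compare Oru's lemma in Brezis and Mironescu (2001).

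**Lemma 3.1.** *Let $0<\pi<p$. Let $a_j>0$ satisfy $a_{j+1}\le2^{s/4}a_j$, and let $e_j\ge0$ be functions with $\|e_j\|_{\pi,\mu}\le a_j2^{-js}$. Then*
$$\Big\|\sum_je_j\Big\|_{p,\mu}^p\le C\sum_j(a_j2^{-js})^\pi\|e_j\|_\infty^{p-\pi}.$$

**Proposition 3.1.** *For $0<\pi<p$, the maximal risk of $\hat f_\lambda$ over $b^G_{s,\pi,r}(L)$ is at most a constant times*
$$n^{-p/2}+\sup_{\|a\|_r\le1}\sum_j\max_{I\in\mathcal D_j}\min\{(a_ju_I)^p,\ a_j^\pi V_j\lambda_I^{2\nu}\}+\sum_It_I^pe^{-\lambda_I^2/4}.\tag{7}$$

*Proof.* The scaling coefficients contribute $Cn^{-p/2}$. Separating the cases $|\zeta_I|\le\lambda_I$ and $|\zeta_I|>\lambda_I$ gives
$$|\hat\theta_I-\theta_I|\le3\min(|\theta_I|,\lambda_I\sigma_j)+3\sigma_j|\zeta_I|\mathbf 1\{|\zeta_I|>\lambda_I\}.$$
The wavelet series of a bounded function converges to it almost everywhere. So the remaining error is at most $C\sum_j(e_j+Z_j)$, where
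$$e_j=\sum_{I\in\mathcal D_j}\min(|\theta_I|,\lambda_I\sigma_j)\mathbf 1_{I^*},\qquad Z_j=\sigma_j\sum_{I\in\mathcal D_j}|\zeta_I|\mathbf 1\{|\zeta_I|>\lambda_I\}\mathbf 1_{I^*}.$$

Put $a_j=C\sup_{i\ge j}2^{-(i-j)s/4}(2^{is}b_i+2^{-i})$. Then $\|a\|_r\le C$ and $a_{j+1}\le2^{s/4}a_j$. By (3) and the bounded overlap of the $I^*$ within a level,
$$\|e_j\|_{\pi,\mu}\le a_j2^{-js},\qquad\|e_j\|_\infty\le C\max_{I\in\mathcal D_j}\min\{a_j2^{-js}w_I^{-1/\pi},\lambda_I\sigma_j\}.$$
Lemma 3.1 now gives the second term of (7).

For the $Z_j$, truncate the sum at a finite level and consider the last level that contributes at $x$. This gives
$$\Big(\sum_jZ_j(x)\Big)^p\le\sum_j\sum_{I\in\mathcal D_j}\mathbf 1_{I^*}(x)\mathbf 1\{|\zeta_I|>\lambda_I\}\Big(\sum_{i\le j}Z_i(x)\Big)^p.$$
By Minkowski's inequality, $\mathbb E(\sum_{i\le j}Z_i(x))^{2p}\le C\sigma_j^{2p}$. Also $\mathbb P(|\zeta_I|>\lambda_I)\le e^{-\lambda_I^2/2}$. Apply Cauchy–Schwarz, integrate against $\mu$, and remove the truncation by monotone convergence. This gives the last term of (7). ∎

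**The zone $\epsilon>0$.** Since $\sum_{I\in\mathcal D_j}w_I=1$, decreasing $\pi$ enlarges the ball. We may therefore assume $p/(2s+1)<\pi<p$. Take $2^{j_0}\asymp n^{1/(2s+1)}$ and $\lambda_I^2=4p(j-j_0)_+$, a choice of the type used by Delyon and Juditsky (1996). Both series in (7) are then $O(n^{-sp/(2s+1)})$.

**The zones $\epsilon\le0$.** Let $R=S_n$ if $\epsilon<0$ and $R=S_n+S_n'$ if $\epsilon=0$. We may assume $R<\infty$. Note that $R\ge\min(U_\tau^p,V_\tau)\ge n^{-\nu}\ge n^{-p/2}$.

Let $k(I)$ be the rank of $w_I$ in its level, in increasing order, with ties broken arbitrarily. We take
$$\lambda_I^2=8\ln(e\,k(I))+\Lambda_I,\qquad\Lambda_I\in[0,\infty].$$
Since $\sum k^{-2}<\infty$, the bound (7) is at most $C(R+B_1+B_2)$, where
$$B_1=\sup_{\|a\|_r\le1}\sum_j\max_{I\in\mathcal D_j}\min\{(a_ju_I)^p,a_j^\pi V_j\Lambda_I^\nu\},\qquad B_2=\sum_j\max_{I\in\mathcal D_j}t_I^pe^{-\Lambda_I/4}.$$
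It remains to choose the $\Lambda_I$ so that $B_1+B_2\le CR$. Call $I$ *discarded* if $\Lambda_I=\infty$, and *kept* otherwise.

*Case 1: $r\ge p$.* Put $c_I=t_I/u_I$. By (6) and the choice $k=1$ in (4),
$$\phi_j(a)\ge(au_I)^p=t_I^p(a/c_I)^p\qquad(I\in\mathcal D_j,\ a\le c_I).\tag{8}$$
If $r=\infty$, set $\Lambda_I=0$ when $c_I\le1$ and discard the other intervals. Then (8) gives $B_1,B_2\le R$.

If $r<\infty$, set $\Lambda_I=0$ when $t_I^p>2Rc_I^r$ and discard the others. For a discarded $I$ and $a>c_I$,
$$(au_I)^p\le t_I^p(a/c_I)^r\le2Ra^r.$$
Together with (8), this gives $B_1\le3R$.

Next take finitely many kept intervals on distinct levels. Suppose $\sum c_I^r>1$, and choose $\vartheta<1$ with $\sum(\vartheta c_I)^r=1$. Then (8) gives
$$R\ge\vartheta^p\sum t_I^p\ge2R\,\vartheta^r\sum c_I^r=2R,$$
which is impossible. Hence $\sum c_I^r\le1$, and (8) with $a=c_I$ yields $\sum t_I^p\le R$. So $B_2\le R$.

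*Case 2: $r<p$ and $\epsilon<0$.* Set $\Lambda_I=0$ when $u_I^p>R$ and discard the others. Then $B_1\le R$.

If level $j$ contains a kept interval $I$, then $U_j^p>R\ge\min(U_j^p,V_j)$, so $V_j\le R$. By (6), $t_I^p\le R(V_j/R)^{p/(p-\pi)}$. The sequence $V_j$ increases geometrically, so $B_2\le CR$.

*Case 3: $r<p$ and $\epsilon=0$.* By Remark 3.2 we may assume $r\ge\pi$. For $z\ge1$, define $u(z)$ and $\Lambda(z)$ by
$$z^{1-p/r}u(z)^p=R=z^{1-\pi/r}(\Lambda(z)/n)^\nu.$$
The function $u$ increases from $R^{1/p}$ to infinity. The function $\Lambda$ is nonincreasing, with $\Lambda(1)\ge1$ and $\Lambda(2z)\ge2^{-1/\nu}\Lambda(z)$.

Discard $I$ if $u_I^p\le R$. Otherwise write $u_I=u(z_I)$ and set $\Lambda_I=4\cdot2^{1/\nu}\Lambda(z_I)$. We have
$$\min\{(au(z))^p,\ a^\pi(\Lambda(z)/n)^\nu\}=\frac Rz\min\{(az^{1/r})^p,(az^{1/r})^\pi\}\le Ra^r.$$
Discarded intervals also satisfy $(au_I)^p\le Ra^r$ for $a\le1$. Hence $B_1\le CR$.

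Let $m\ge1$ be an integer. If $k\ge m$ levels satisfy $U_j>u(m)$, then (5) forces $\ln(ek/m)\le\Lambda(m)$. So at most $me^{\Lambda(m)}$ levels contain an interval with $z_I>m$. By (6), every such interval satisfies
$$t_I^p\le Rm^{-1}\Lambda(m)^{-p/2}.$$

If $r=\pi$, then $\Lambda$ is constant, and $m=1$ gives $B_2\le R$.

If $r>\pi$, then $\Lambda(2^i)$ decreases geometrically. Let $i_1$ be the last $i$ with $\Lambda(2^i)\ge1$. For $i<i_1$, the intervals with $2^i<z_I\le2^{i+1}$ satisfy $\Lambda_I/4\ge\Lambda(2^i)$, so they contribute at most $R\Lambda(2^i)^{-p/2}$ to $B_2$. These bounds sum to at most $CR$. The intervals with $z_I>2^{i_1}$ contribute at most $Re^{\Lambda(2^{i_1})}\le CR$. This proves the upper bound. ∎

#### 3.1.2 Lower bound

We use sparse priors in the tradition of Donoho and Johnstone (1994), in the familiar form with at most one spike in each block.

**Lemma 3.2.** *Let $\mathcal F_1,\dots,\mathcal F_m$ be disjoint sets of wavelet indices, with $|\mathcal F_i|\le K_i$ and $K_i\ge1$. Suppose that $0\le h_I\le\sigma_j\sqrt{\ln(eK_i)}$ for $I\in\mathcal F_i\cap\mathcal D_j$. Suppose also that $\mathcal B$ contains every sum $\sum h_I\psi_I$ with at most one term from each $\mathcal F_i$. If $p\ge2$, or if all the indices lie on one level, then*
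$$R_n\ge c\sum_i\frac1{K_i}\sum_{I\in\mathcal F_i}w_Ih_I^p.$$

The second lemma turns a count of short cells into a bound on their total length.

**Lemma 3.3.** *Let $0<\gamma\le\beta$ and $C_1>0$. If $\ell_{j,k}\le x\le C_12^{-j\gamma}$, then*
$$M_j(x):=\sum_{I\in\mathcal D_j,\ w_I\le x}w_I\ge c\,k^\gamma x,$$
*where $c$ may also depend on $C_1$.*

First take singletons on a level with $2^{j}\asymp n^{1/(2s+1)}$, and heights $h_I=c2^{-js}$. Lemmas 2.1(c) and 3.2 give, in every zone,
$$R_n\ge cn^{-sp/(2s+1)}.\tag{9}$$

From now on let $\epsilon\le0$. By Lemma 2.1(b), membership in $\mathcal B$ can be checked on the coefficients. Put
$$j_1=\Big\lceil\frac{\log_2n}{2s+1-\beta/(2\pi)}\Big\rceil,\qquad j_2=\Big\lfloor\frac{\log_2n}{2s+1-\beta/\pi}\Big\rfloor,\qquad X_j=(2^{-js}/\sigma_j)^\pi.$$
Then $j_1\asymp j_2-j_1\asymp\ln n$. Moreover $X_j\le2^{-j\beta/4}$ for $j\ge j_1$, and $X_j\ge2^{-j\beta/2}$ for $j\le j_2$.

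*Step 1: the levels $j\ge j_1$.* Let $(a_j)$ be finitely supported on these levels, with $\|a\|_r\le1$. For each $j$ with $a_j>0$, choose $k$ attaining the maximum in $\phi_j(a_j)$, and put
$$x_j=\max\{\ell_{j,k},\ a_j^\pi X_j\ln^{-\pi/2}(ek)\},\qquad h_j=a_j2^{-js}x_j^{-1/\pi}.\tag{10}$$
Then $h_j\le\sigma_j\sqrt{\ln(ek)}$ and $x_jh_j^p=\phi_j(a_j)$.

By (2), $\ell_{j,k}\le C2^{-j\beta}$, so Lemma 3.3 applies to $x_j$ with $\gamma=\beta/4$. Therefore $K=\lceil M_j(x_j)/x_j\rceil$ satisfies
$$K\asymp M_j(x_j)/x_j,\qquad\ln(eK)\ge c\ln(ek).$$

List the intervals of $\mathcal D_j$ with $w_I\le x_j$ by decreasing mass. Cut the list into consecutive blocks of size $K$, the last possibly shorter. Each mass in a block other than the first is at most the average mass of the preceding block. So any choice of at most one interval per block has total mass at most
$$x_j+M_j(x_j)/K\le2x_j.$$

Give these intervals the height $c_0h_j$. Every such choice then has $2^{js}b_j\le2c_0a_j$. For small $c_0$ and $p\ge2$, Lemma 3.2 applied to the blocks of all levels gives
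$$R_n\ge c\sum_{j\ge j_1}\phi_j(a_j).\tag{11}$$

For $p<2$, the same argument on a single level gives $R_n\ge c\phi_j(1)$ for every $j\ge j_1$. In this case $s\le\frac p2(\frac1\pi-\frac1p)<\frac1\pi-\frac1p$. Taking $k=2^{j-1}$, for which $\ell_{j,k}\le2^{1-j}$, shows that $\phi_j(1)\to\infty$ as $j\to\infty$. So $R_n=S_n=\infty$, and we may assume $p\ge2$ below.

*Step 2: the levels $j<j_1$.* On these levels $\ln(ek)\le C\ln n$. By a geometric sum or Hölder's inequality, their contribution to $S_n$ is at most $CT_n$, where
$$T_n=\Big(\frac{\ln n}n\Big)^\nu\times\begin{cases}2^{j_1|\epsilon|}&\text{if }\epsilon<0,\\(\ln n)^{(1-\pi/r)_+}&\text{if }\epsilon=0.\end{cases}$$

Now let $j_1\le j\le j_2$, $a_j\ge1/j_2$ and $k=2^j$. For large $n$, the maximum in (10) is its second entry, because $X_j\ge2^{-j\beta/2}$ and $\ell_{j,k}\le C2^{-j\beta}$. Hence
$$\phi_j(a_j)\ge c\,a_j^\pi2^{j|\epsilon|}(\ln n/n)^\nu.$$
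If $\epsilon<0$ or $r\le\pi$, take $a_{j_1}=1$. Otherwise take $a_j=(j_2-j_1+1)^{-1/r}$ on $[j_1,j_2]$. In both cases
$$\sum_{j\ge j_1}\phi_j(a_j)\ge cT_n.\tag{12}$$
With (11), this proves $R_n\ge cS_n$.

*Step 3: the term $S_n'$ when $\epsilon=0$.* Fix $u,m,k$ as in (5), and put
$$a=m^{-1/r},\qquad\delta^p=\min\{(au)^p,\ a^\pi(\ln(ek/m)/n)^\nu\}.$$
We must show $R_n\ge cm\delta^p$.

Among $k$ levels with $U_j\ge u$, retain the $\lceil k/2\rceil$ finest. Each satisfies $j\ge k/2$ and $aU_j\ge\delta$. Call such a level *full* if $au_I\ge\delta$ for every $I\in\mathcal D_j$.

On a full level, the rank $2^j$ in (4) gives $\phi_j(a)\ge c\delta^p$. If at least $k/4$ levels are full, assign the value $a$ to $\lceil m/4\rceil$ of them. This gives $S_n\ge cm\delta^p$, and Step 2 concludes.

Otherwise at least $k/4$ retained levels are not full. Adjacent intervals have comparable masses, so each of these levels contains an interval $I$ with $\delta\le au_I\le C\delta$. Choose one on each level, and distribute them into at most $m$ blocks of size at most $K=\lceil k/m\rceil$. Set $h_I=c_0\delta w_I^{-1/p}$.

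A choice of at most one interval per block occupies at most $m$ levels, each with $2^{js}b_j=c_0\delta/u_I\le c_0a$. So it lies in $\mathcal B$ for small $c_0$. Moreover, by (6),
$$(h_I/\sigma_j)^{2\nu}=c_0^{2\nu}\delta^{p-\pi}u_I^\pi n^\nu\le Cc_0^{2\nu}\ln^\nu(ek/m).$$
For small $c_0$, Lemma 3.2 gives $R_n\ge c(k/K)\delta^p\ge cm\delta^p$. This completes the proof of Theorem 3.1. ∎

### 3.2 Consequences and examples

Let
$$d=\limsup_{j\to\infty}\frac{\log_2(1/\ell_{j,1})}j\in[1,\infty).$$
Thus $1/d$ is the supremum of the Hölder exponents of $G$. For $x>0$, put
$$s_x=s-x\Big(\frac1\pi-\frac1p\Big),\qquad D_x=2s+1-\frac{2x}\pi,\qquad\alpha(x)=\frac{s_x}{D_x}.$$
For $\epsilon\le0$ we have $ps_x+|\epsilon|=\nu D_x$, so $D_x>0$ whenever $s_x>0$. The classical sparse exponent is $\alpha(1)$.

**Corollary 3.1.** *Assume the hypotheses of Theorem 3.1.*

(a) *If $\epsilon\le0$ and $s_d<0$, then $R_n=\infty$.*

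(b) *If $\epsilon<0$ and $s_d>0$, then $\limsup_n\ln R_n/\ln n=-p\alpha(d)$.*

(c) *If $\epsilon<0$ and $s_1>0$, then $R_n\asymp(\ln n/n)^{p\alpha(1)}$ if and only if $\operatorname{ess\,inf}v>0$. Otherwise $R_n(n/\ln n)^{p\alpha(1)}\to\infty$.*

(d) *If $\epsilon=0$ and $s_d>0$, that is, $d<p/2$, then*
$$R_n\asymp(\ln n/n)^{sp/(2s+1)}(\ln n)^{(1-\pi/r)_+}.$$

*Proof.* (a) The sequence $U_j$ is unbounded. So $S_n=\infty$ if $\epsilon<0$, and $S_n'=\infty$ if $\epsilon=0$.

(b) Suppose that $\ell_{j,1}\ge c2^{-jx}$ for all $j$ and that $s_x>0$. Splitting the sum at $2^{jD_x}\asymp n/\ln n$ gives
$$S_n\le C\sum_j\min\{2^{-jps_x},2^{j|\epsilon|}(j/n)^\nu\}\le C(\ln n/n)^{p\alpha(x)}.\tag{13}$$
This applies to every $x>d$ close to $d$. For $x<d$, infinitely many $j$ satisfy $\ell_{j,1}\le2^{-jx}$. For those $j$ and $n=\lceil2^{jD_x}\rceil$, we have $\phi_j(1)\ge cn^{-p\alpha(x)}$. Let $x\to d$.

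(c) If $w$ is bounded below, use (13) with $x=1$ for the upper bound.

For the lower bound, fix $m>\operatorname{ess\,inf}w$. By Lebesgue differentiation, on all large levels a fixed positive proportion of the intervals satisfy $w_I\le m2^{-j}$. Hence, for large $j$,
$$\phi_j(1)\ge\min\{m^{1-p/\pi}2^{-jps_1},\ 2^{j|\epsilon|}(j/(2n))^\nu\}.$$
Balancing the two entries gives $\liminf_nS_n(n/\ln n)^{p\alpha(1)}\ge cm^{-c'}$, with $c,c'>0$ independent of $m$. If $\operatorname{ess\,inf}w=0$, let $m\to0$.

(d) The lower bound follows from (12). For the upper bound, note that $U_j\le C2^{-cj}$. So the levels $j>C\ln n$ in (4), and the values $k>C\ln n$ in (5), contribute $O(n^{-\nu})$. The remaining terms are $O(T_n)$. Finally, $\nu=sp/(2s+1)$ when $\epsilon=0$. ∎

Any density $w$ that is positive almost everywhere comes from a model (1), through $G^{-1}(x)=\int_0^xw$ and $v=\sqrt{w\circ G}$. We therefore describe the examples by $w$.

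In Examples 3.1 and 3.2 we assume $\epsilon<0$, $d>1$, $s_d>0$ and $s\pi>d-1$. Their weights also meet Chesneau's conditions as soon as $s>q(w)$, since $p>2s$.

**Example 3.1 (the logarithm counts the zeros).** Let $F\subset[0,1]$ be nonempty, closed and porous, meaning that every interval $J$ contains an interval of length $c|J|$ that misses $F$. Let $w\propto\operatorname{dist}(\cdot,F)^{d-1}$. Porosity gives
$$\sup_Jw\asymp\mu(J)/|J|\asymp(|J|+\operatorname{dist}(J,F))^{d-1}.$$
So $w\in\mathcal A_\infty$ and $\varrho(w)\le d-1$.

Let $N_j$ be the number of intervals of $\mathcal D_j$ whose closure meets $F$. Suppose that $\ln(eN_j)\asymp H(j)$, where $H$ is nondecreasing and $H(2x)\le CH(x)$. Then
$$R_n\asymp\big(H(\ln n)/n\big)^{p\alpha(d)}.\tag{14}$$

To see this, call the right side $\Gamma$ and choose $i$ with $2^{iD_d}\asymp n/H(\ln n)$. Since $\ell_{i,N_i}\le C2^{-id}$, we have $\phi_i(1)\ge c\Gamma$. Conversely, with $y=\max(1,k/N_j)$, we have
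$$\ell_{j,k}\ge c2^{-jd}y^{d-1},\qquad\ln(ek)\le CH(j)\ln(ey).$$
For $l\ge0$ it follows that $\phi_{i+l}(1)\le C2^{-lps_d}\Gamma$ and
$$\phi_{i-l}(1)\le C\Gamma\sup_{y\ge1}\min\{2^{lps_d}y^{-c},\ 2^{-l|\epsilon|}\ln^\nu(ey)\}\le C\Gamma(1+l)^\nu2^{-l|\epsilon|}.$$
Summing over $l$ proves (14). The table lists three cases.

| Zero set $F$ | Order of $R_n$ |
|---|---|
| $\{0\}$, that is, $v(t)=\sqrt d\,t^{(d-1)/(2d)}$ | $n^{-p\alpha(d)}$ |
| $\{0\}\cup\{2^{-i}:i\ge1\}$ | $(\ln\ln n/n)^{p\alpha(d)}$ |
| $\{\sum_{i\ge1}e_i4^{-\lceil i^{1/b}\rceil}:e_i\in\{0,1\}\}$, $0<b\le1$ | $((\ln n)^b/n)^{p\alpha(d)}$ |

**Example 3.2 (the index $r$ matters in the sparse zone).** Let $F_m=\{\sum_{i=1}^me_i4^{-i}:e_i\in\{0,1\}\}$, let $b=\pi ps_d/(2|\epsilon|)$, and take
$$w(x)\propto\inf_{m\ge1}m^b\operatorname{dist}(x,F_m)^{d-1}.$$
With $\bar p=p(1-2\alpha(d))$, we have
$$R_n\asymp n^{-p\alpha(d)}(\ln\ln n)^{(1-\bar p/r)_+}.$$

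Indeed, all the $F_m$ lie in one porous set. So, as above, $w\in\mathcal A_\infty$, $\varrho(w)\le d-1$, and
$$w_I\asymp|I|\inf_mm^b(|I|+\operatorname{dist}(I,F_m))^{d-1}.$$
At most $\exp(Cy^{1/b})$ intervals of $\mathcal D_j$ satisfy $w_I\le y2^{-jd}$. Hence $\ell_{j,k}\ge c2^{-jd}\ln^b(ek)$. The reverse inequality, with another constant, holds for $k\le2^{j/2-1}$, because $F_m$ has $2^m$ points that are $4^{-m}$-separated.

Put $z=2^j\ln^{\nu/|\epsilon|}(ek)$. The minimum in (4) is at most a constant times
$$\min\{a^pz^{-ps_d},\ a^\pi n^{-\nu}z^{|\epsilon|}\},$$
and is comparable to it for $k\le2^{j/2-1}$. This expression has maximum $a^{\bar p}n^{-p\alpha(d)}$, reached at $z_*=(a^2n)^{1/D_d}$.

The levels outside the range $n^{1/D_d}(\ln n)^{-\nu/|\epsilon|}\le2^j\le n^{1/D_d}$ contribute $O(n^{-p\alpha(d)})$, by geometric summation. There are $O(\ln\ln n)$ levels inside it, so Hölder's inequality gives the upper bound.

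For the lower bound, take $M=1$ if $r\le\bar p$, and $M=\lfloor c\ln\ln n\rfloor$ otherwise. Let $a=M^{-1/r}$. For small $c$, each of the $M$ levels just below $\log_2z_*$ has a rank $k\le2^{j/2-1}$ with $z\asymp z_*$. These levels give the claimed order.

**Example 3.3 (the term $S_n'$ is needed).** Let $\epsilon=0$, $r\le\pi<2<p$ and $b>0$, and take
$$w(x)\propto x^{p/2-1}\big(\ln\ln(e^e/x)\big)^b.$$
Then $w\in\mathcal A_\infty$ and $\varrho(w)\le p/2-1<s\pi$. We have $u_{j,k}\le Ck^{-c}$, so $S_n\le C(\ln n/n)^\nu$. On the other hand $U_j^p\asymp(\ln(ej))^{-2sb}$, so
$$S_n'\asymp\sup_k\min\{(\ln(ek))^{-2sb},(\ln(ek)/n)^{\nu}\}.$$
Since $\nu=s\pi$, we obtain
$$R_n\asymp n^{-\frac{sp}{2s+1}\cdot\frac{2b}{2b+\pi}}.$$
Here an iterated logarithm in the weight changes the polynomial exponent of the risk.

## 4 Hard thresholding and the cost of adaptation

Let $\tilde f$ be the estimator of Theorem 5.1 in Chesneau (2005), built on the basis of Section 2.2. It is $\hat f_\lambda$ with $\lambda_I=\frac\kappa2\sqrt{\ln n}$ for $2^j\le n/\ln n$ and $\lambda_I=\infty$ beyond, except that the scaling coefficients are thresholded too. This adds only $O((\ln n/n)^{p/2})$ to (7).

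Put $Q_j=2^{j(2s+1)}\ell_{j,1}^{2/\pi}$. Let $j_n$ be the first level with $Q_j\ge n/\ln n$, and set $\Gamma_n=U_{j_n}^p$.

**Theorem 4.1.** *Let $1\le\pi<p<\infty$, $1\le r\le\infty$, $0<s<N$, $\epsilon\le0$ and $\kappa^2\ge8p$. Assume that $w\in\mathcal A_q$ for some $q<s\pi$, and let $\mathcal B$ be either weighted ball.*

(a) *The maximal risk of $\tilde f$ over $\mathcal B$ is of order $R_n$ if $\epsilon=0$, and of order $\Gamma_n$ if $\epsilon<0$.*

(b) *Let $\epsilon<0$ and $\eta>0$. Every sequence of estimators with $\mathbb E_0\|\hat f\|_p^p\le n^{-\eta}\Gamma_n$ has maximal risk at least $c_\eta\Gamma_n$ over $\mathcal B$.*

(c) *Let $\epsilon<0$. Then $\Gamma_n\asymp R_n$ if and only if there are $c\in(0,1]$ and $C<\infty$ such that*
$$\ell_{j,\lceil2^{cj}\rceil}\le C\ell_{j,1}\quad\text{for all large }j.\tag{15}$$

Condition (15) involves $v$ only. By (a) and (9), part (b) applies to every estimator that is minimax, even up to logarithms, over a ball $B^G_{s',p,r}(L)$ with $s<s'<N$. So when (15) fails, no estimator is minimax over both balls.

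*Proof of Theorem 4.1.* By (2), $c2^{-lq}\ell_{j,1}\le\ell_{j+l,1}\le\ell_{j,1}$. Since $q<s\pi$, it follows that
$$2^{-ls}U_j\le U_{j+l}\le C2^{-cl}U_j,\qquad c2^lQ_j\le Q_{j+l}\le2^{l(2s+1)}Q_j.\tag{16}$$
Thus $j_n\asymp\ln n$, the increments of $j_n$ are bounded, and $Q_{j_n}\asymp n/\ln n$. A direct computation gives $U_j^p=V_j(n/Q_j)^\nu$. Hence $\Gamma_n\asymp V_{j_n}\ln^\nu n$.

*Upper bounds in (a).* If $2^j>n/\ln n$, then $Q_j\ge cn/\ln n$, and so $U_j^p\le CV_j\ln^\nu n$. The last term of (7) is $O(n^{-\kappa^2/16})$. Hence the maximal risk of $\tilde f$ is at most
$$C(\ln n/n)^{p/2}+C\sup_{\|a\|_r\le1}\sum_j\min\{(a_jU_j)^p,\ a_j^\pi V_j\ln^\nu n\}.$$

If $\epsilon=0$, then $d\le q<p/2$, and the proof of Corollary 3.1(d) bounds this by $CR_n$. If $\epsilon<0$, then by (16) the $j$-th summand is at most $C2^{-c|j-j_n|}\Gamma_n$, which gives the bound $C\Gamma_n$.

*Part (b).* We use the two-point argument of Lepski (1990) and Brown and Low (1996). Let $I$ have the smallest mass on level $j_n$, and put $g=c_0U_{j_n}w_I^{-1/p}\psi_I$. Choose $c_0$ so small that $g\in\mathcal B$ and $c_0^2\le\eta/2$.

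By (3), $\|g\|_{p,\mu}^p\asymp c_0^p\Gamma_n$. The likelihood ratio of $\mathbb P_g$ to $\mathbb P_0$ has second moment $\exp(c_0^2n/Q_{j_n})\le n^{\eta/2}$.

Let $E=\{\|\hat f\|_p\ge\|g\|_{p,\mu}/2\}$. Markov's inequality gives $\mathbb P_0(E)\le C_\eta n^{-\eta}$, so $\mathbb P_g(E)\to0$ by Cauchy–Schwarz. Outside $E$, the loss at $g$ is at least $c_\eta\Gamma_n$. This proves (b).

The risk of $\tilde f$ at $0$ is $O((\ln n/n)^{p/2})$, while $\Gamma_n\ge cR_n\ge cn^{-sp/(2s+1)}$. So (b) applies to $\tilde f$ and completes the proof of (a).

*Part (c).* If (15) holds, the rank $\lceil2^{cj_n}\rceil$ gives $\phi_{j_n}(1)\ge c\Gamma_n$. Hence $R_n\asymp\Gamma_n$.

Conversely, suppose that $S_n\ge c\Gamma_n$. We have $\phi_j(1)\le C2^{-c|j-j_n|}\Gamma_n$. So some level $j$ with $|j-j_n|\le C$ and some rank $k$ satisfy
$$u_{j,k}^p\ge c\Gamma_n,\qquad V_j\ln^\nu(ek)\ge c\Gamma_n.$$
On such a level $U_j^p\asymp V_j\ln^\nu n\asymp\Gamma_n$. It follows that $\ell_{j,k}\le C\ell_{j,1}$ and $\ln(ek)\ge cj$.

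The levels obtained in this way have bounded gaps. The inequalities
$$\ell_{j+l,k}\le\ell_{j,k}\le C2^{lq}\ell_{j+l,1}$$
then give (15) on all large levels. ∎

## 5 Appendix: proofs of the technical lemmas

*Proof of Lemma 2.1.* (a) Let $J\subset[0,1]$ be an interval and $\delta=|J|/(4N)$. Put $D(x,h)=|\Delta_h^Ng(x)|$ if $x,x+Nh\in J$ and $|h|\le\delta$, and $D(x,h)=0$ otherwise. Whitney's inequality, in its form with the averaged modulus of smoothness (DeVore and Lorentz, 1993, Chapters 6 and 12), states that
$$\inf_{\deg P<N}\int_J|g-P|\le\frac C\delta\iint D(x,h)\,dx\,dh.\tag{17}$$

Let $E=\{x\in J:w(x)\ge c_1\mu(J)/|J|\}$. Since $\mu(J\setminus E)\le c_1\mu(J)$, inequality (2) gives $|J\setminus E|\le\delta/(4N+2)$ for small $c_1$. We show that the base point $x$ in (17) can be restricted to $E$.

Fix $(x,h)$ with $D(x,h)>0$. Let $z\in(0,\delta)$ if $x$ is in the left half of $J$, and $z\in(-\delta,0)$ otherwise. All the points $x+mh+m'z$ with $0\le m,m'\le N$ then lie in $J$. Expand the identity $\Delta_z^N\Delta_h^Ng(x)=\Delta_h^N\Delta_z^Ng(x)$ and use $|\Delta_z^Ng(y)|=|\Delta_{-z}^Ng(y+Nz)|$. This gives
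$$D(x,h)\le C\sum_{m=1}^ND(x+mz,h)+C\sum_{m=0}^ND(x+mh+Nz,-z).$$

All $2N+1$ base points on the right lie in $E$ for a set of $z$ of measure at least $\delta/2$. Average over these $z$ and integrate in $(x,h)$ to get
$$\iint D\,dx\,dh\le C\iint\mathbf 1_E(x)D\,dx\,dh\le\frac{C|J|}{\mu(J)}\iint D\,d\mu(x)\,dh.$$

Now take $J=I^*$. The vanishing moments of $\psi_I$ and (17) give
$$|\theta_I|\le\frac C{\delta\,\mu(I^*)}\iint D\,d\mu\,dh.$$
By Jensen's inequality and bounded overlap, $b_j\le C\rho(\min\{C2^{-j},1/4\})$. Since $\rho$ is nondecreasing, (a) follows.

(b) Choose $\varrho$ with $\varrho(w)<\varrho<s\pi$, and put $g_j=\sum_{I\in\mathcal D_j}\theta_I\psi_I$. For $|h|\le2^{-j}$, the derivative bound and (2) give $\|\Delta_h^Ng_j\|_{\pi,\mu}\le C(2^j|h|)^Nb_j$.

For $|h|>2^{-j}$ and $0\le m\le N$, we have $\mu((I^*-mh)\cap[0,1])\le C(2^j|h|)^\varrho w_I$. This gives $\|\Delta_h^Ng_j\|_{\pi,\mu}\le C(2^j|h|)^{\varrho/\pi}b_j$. Consequently
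$$2^{is}\rho(2^{-i})\le C\sum_j\min\{2^{(j-i)(N-s)},\ 2^{-(j-i)(s-\varrho/\pi)}\}\,2^{js}b_j.$$
Young's convolution inequality proves (b).

(c) This follows from $b_j\le\max_I|\theta_I|$ and $|\Delta_h^Ng|\le C\max_I|\theta_I|\min\{1,(2^j|h|)^N\}$. ∎

*Proof of Lemma 3.1.* Let $z_j=(a_j2^{-js})^\pi\|e_j\|_\infty^{p-\pi}$. We may assume that $\sum z_j<\infty$ and that the first $z_j$ is positive. Define
$$\bar z_j=\sum_{i\le j}2^{-(j-i)s\pi/4}z_i,\qquad\omega_j^{\,p-\pi}=\bar z_j\,(a_j2^{-js})^{-\pi}.$$
Then $\sum\bar z_j\le C\sum z_j$ and $e_j\le\omega_j$. Moreover $(\omega_{j+1}/\omega_j)^{p-\pi}\ge2^{s\pi/2}$.

Put $H^p=\sum_j\omega_j^{p-\pi}e_j^\pi$. At each point,
$$e_j\le\min\{\omega_j,\ H(H/\omega_j)^{(p-\pi)/\pi}\}.$$
Use the first bound when $\omega_j\le H$ and the second otherwise. Both sums are dominated by geometric series, so $\sum_je_j\le CH$. Finally, $\int H^pd\mu\le\sum\bar z_j$. ∎

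*Proof of Lemma 3.2.* Draw independent functions $g_i$, equal to $h_I\psi_I$ with probability $1/(2K_i)$ for each $I\in\mathcal F_i$, and to $0$ otherwise. Let $g=\sum g_i$. The blocks involve disjoint sets of independent observations, so the posterior is a product.

Let $g'=\sum g_i'$ be a draw from the posterior, independent of $g$ given the data. For any estimator $\hat g$,
$$\mathbb E\|g-g'\|_{p,\mu}^p\le2^p\,\mathbb E\|\hat g-g\|_{p,\mu}^p.$$

For fixed $x$, the variables $\xi_i=g_i(x)-g_i'(x)$ are independent and symmetric. If $p\ge2$, then
$$\mathbb E\Big|\sum\xi_i\Big|^p\ge\mathbb E\Big(\sum\xi_i^2\Big)^{p/2}\ge\sum\mathbb E|\xi_i|^p.$$
If all the indices lie on one level, only boundedly many $\xi_i$ are not identically zero. In that case Jensen's inequality gives $\mathbb E|\sum\xi_i|^p\ge\max_i\mathbb E|\xi_i|^p\ge c\sum\mathbb E|\xi_i|^p$. In both cases,
$$R_n\ge c\sum_i\mathbb E\|g_i-g_i'\|_{p,\mu}^p.$$

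Let $\mathcal L_J$ be the likelihood ratio of $h_J\psi_J$ against $0$. The posterior probability that $g_i=0$ is at least $(1+K_i^{-1}\sum_{J\in\mathcal F_i}\mathcal L_J)^{-1}$. Given $g_i=h_I\psi_I$, the mean of $\mathcal L_J$ is $1$ for $J\ne I$, and the mean of $\mathcal L_I$ is $e^{h_I^2/\sigma_j^2}\le eK_i$. By Jensen's inequality,
$$\mathbb P(g_i=h_I\psi_I,\ g_i'=0)\ge\frac1{2K_i(2+e)}.$$
Sum over $I$ and use (3). ∎

*Proof of Lemma 3.3.* If $w_I\le x$ for every $I\in\mathcal D_j$, then $M_j(x)=1\ge C_1^{-1}2^{j\gamma}x\ge C_1^{-1}k^\gamma x$.

Otherwise, split the intervals with $w_I\le x$ into maximal runs of consecutive intervals. Let the $i$-th run consist of $m_i$ intervals, with union $J_i$. It is adjacent to some $I\in\mathcal D_j$ with $w_I>x$. The two inequalities in (2) give
$$\mu(J_i)\ge c\,\mu(J_i\cup I)\ge c\,m_i^\beta x.$$
Since $\sum m_i\ge k$ and $\gamma\le\beta\le1$, we conclude that $M_j(x)\ge cx\sum m_i^\beta\ge ck^\gamma x$. ∎

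## References

Antoniadis, A., Pensky, M. and Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM Probab. Stat.* 18, 1–41.

Brezis, H. and Mironescu, P. (2001). Gagliardo–Nirenberg, composition and products in fractional Sobolev spaces. *J. Evol. Equ.* 1, 387–404.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 2524–2535.

Chesneau, C. (2005). A maxiset approach of Gaussian white noise models. Preprint, Université Pierre et Marie Curie. Theorem numbers refer to this version. A later version appeared as: A maxiset approach of a Gaussian noise model, *TEST* 16 (2007).

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1, 54–81.

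Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* 3, 215–228.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99, 277–303.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. B* 57, 301–369.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1997). Universal near minimaxity of wavelet shrinkage. In *Festschrift for Lucien Le Cam*, 183–218. Springer.

Gaïffas, S. (2009). Uniform estimation of a signal based on inhomogeneous data. *Statist. Sinica* 19, 427–447.

Hedberg, L. I. (1972). On certain convolution inequalities. *Proc. Amer. Math. Soc.* 36, 505–510.

Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets. *Bernoulli* 10, 1053–1105.

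Kulik, R. and Raimondo, M. (2009). Wavelet regression in random design with heteroscedastic dependent errors. *Ann. Statist.* 37, 3396–3430.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Lepski, O. V., Mammen, E. and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* 25, 929–947.

Stein, E. M. (1993). *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press.
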